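# The Number of Exact Comparisons Needed to Solve Inverse Problems on Otherwise Continuous Hardware

Claude

*Autonomous unpublished manuscript*

## Abstract

Boche, Fono and Kutyniok showed that exact real number hardware can overcome a barrier that basis pursuit and lasso meet on digital hardware. The decisive operation is the exact comparison. We determine how many comparisons (Heaviside neurons) a network needs when its size and real weights are unrestricted and its other activations are continuous.

We consider $m\times N$ operators with orthonormal rows, minimizers of $\ell_1$ norm at most $\rho$, and worst-case $\ell_1$ error $\theta\rho$, with $\theta\in(0,1)$ fixed and $m,N/m\to\infty$. If the operator is part of the input, the optimal number is $(1-\theta+o(1))\,m\log_2(N/m)$ for real data and twice that for complex data. For real data, fixing the operator is known to remove the discontinuity. Our main result is that, for complex data and the single fixed low-pass Fourier operator, the optimal number is still $(1-\theta+o(1))\,m\log_2(N/m)$. The lower bounds also hold for division-free Blum–Shub–Smale machines.

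We further prove a dichotomy for Cartesian Fourier sampling with $r$ readout samples and a symmetric set of lines containing zero. If the lines form a subgroup, a ReLU network suffices. Otherwise $\Omega_\theta(r)$ comparisons are needed, and even with arbitrary activations $\Omega_\theta(r)$ neurons must fail to be piecewise affine.

## 1 Introduction

We study the resources needed to reconstruct a signal from underdetermined linear measurements. In imaging applications such as magnetic resonance imaging (MRI), the reconstruction is commonly defined by basis pursuit or lasso. Deep learning (DL) aims to replace the optimization by a neural network, and reliability asks that this network be accurate on every admissible input.

On digital hardware, these reconstruction maps cannot be approximated to arbitrary accuracy [1], [4], [7]. Boche, Fono and Kutyniok [3] obtained positive results on Blum–Shub–Smale (BSS) machines, which store and compare real numbers exactly. They concluded that analog hardware may support reliable DL. We ask how far the requirements on such hardware can be lowered.

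### 1.1 Algorithmic Solvability and Its Cost

A BSS machine has two nonlinear capabilities, multiplication and comparison. Comparison is the delicate one, since it must respond to arbitrarily small differences. We therefore make all continuous operations free and count only comparisons. Afterwards we make all piecewise affine operations free, including comparisons, and count the remaining ones.

### 1.2 Related Work

The results in [3] concern real basis pursuit and lasso with the operator as an input. In the complex case, they replace the $\ell_1$ norm by $\|x\|_*=\sum_j(|\Re x_j|+|\Im x_j|)$ or by a polynomial. They do not count operations.

The negative results in [1], [4], [7] break a tie between nearly equal columns of the operator in two ways. In our setting, this shows that one comparison is necessary for small errors. Our bounds for a variable operator apply the same idea to many blocks at once. A fixed operator requires a different mechanism.

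Counting branchings goes back to Smale [15]. Hertling [10] and Ziegler [16] studied related measures in which each branch has to be continuous only on the inputs that reach it. In a network each branch is continuous everywhere, and our bounds use this.

For a fixed real operator, the lasso solution set depends Lipschitz continuously on real data [13]. In contrast, the Euclidean median, which minimizes a sum of complex moduli, is known to be discontinuous [9]. We know of no earlier bound that grows with the dimension for either resource considered here.

Our proofs use several classical ideas: dual certificates, Fejér–Riesz factorization, the evenness condition for cyclic polytopes, regular subdivisions [8], and the parameter counting and substitution arguments of Motzkin and Pan [6].

### 1.3 Results and Impact

Assume that the operator has orthonormal rows and the minimizers have $\ell_1$ norm at most $\rho$. Fix the error $\theta\rho$ with $0<\theta<1$. As $m,N/m\to\infty$, the optimal number of comparisons in an otherwise continuous network behaves as follows, for both basis pursuit and lasso.

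| Data | Operator | Comparisons | Statement |
|---|---|---|---|
| real | input | $\sim(1-\theta)\,m\log_2(N/m)$ | Theorem 4.3 |
| real | fixed | $0$ (known) | Remark 4.4 |
| complex | input | $\sim2(1-\theta)\,m\log_2(N/m)$ | Theorem 4.5 |
| complex | fixed low-pass, $m$ odd | $\sim(1-\theta)\,m\log_2(N/m)$ | Theorem 4.9 |

Each nonzero entry is, to leading order, the number of bits needed to look up the answer in a table. Unlimited continuous computation therefore does not reduce the leading term.

Theorem 4.10 treats Cartesian Fourier sampling with $r$ readout samples and a symmetric set of lines containing zero. Unless the lines form a subgroup, at least $(1-\theta)^2r/2$ comparisons are needed, and at least $(1-\theta)r/2$ neurons must fail to be piecewise affine. For these operators, no network of ReLU and Heaviside neurons has smaller worst-case error than the zero map.

### 1.4 Outline

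Section 2 describes the computing model, and Section 3 formulates the reconstruction task. Section 4 contains the results, first for real and then for complex data. We discuss their scope in Section 5. The appendix proves Theorem 4.10.

## 2 Real Number Computing

### 2.1 Networks and Blum–Shub–Smale Machines

As in [3], complex numbers are represented by their real and imaginary parts.

**Definition 2.1.** A *network* is a finite sequence of neurons. Each neuron applies its own activation $\mathbb R\to\mathbb R$ to an affine function of the input and the outputs of earlier neurons. The output of the network is an affine function of the input and all neuron outputs. The weights are arbitrary real numbers.

A *comparator* is a neuron with activation $\mathbf 1_{(0,\infty)}$. A *network with $k$ comparisons* has $k$ comparators, and all its other activations are continuous on $\mathbb R$. An activation is *piecewise affine* if it is affine on each component of the complement of a finite set of breakpoints. It need not be continuous.

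Fix the outputs of the comparators in all possible ways. For a network $\Phi$ with $k$ comparisons, this gives continuous maps $\Phi_1,\dots,\Phi_{2^k}$ such that

$$\Phi(\iota)\in\{\Phi_1(\iota),\dots,\Phi_{2^k}(\iota)\}\quad\text{for every input }\iota.\tag{2.1}$$

**Remark 2.2.** Our lower bounds on comparisons use only (2.1). They therefore apply to division-free BSS machines [2] that halt after at most $k$ two-way branchings, since each computation path evaluates a polynomial map. Everywhere continuous operations in any number of variables may be added for free. Division is excluded because it has no continuous extension at zero.

### 2.2 Semialgebraic Sets

By the Tarski–Seidenberg theorem, sets defined by first-order formulas over the real field are semialgebraic. By the finiteness theorem [5, Theorem 2.7.2], every closed semialgebraic set is a finite union of sets defined by finitely many non-strict polynomial inequalities. It can thus be written as $\{g\le0\}$, where $g$ is a minimum of maxima of polynomials. A network with the activations $\operatorname{ReLU}$ and $t\mapsto t^2$ computes such a $g$ exactly.

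## 3 Deep Learning for Inverse Problems

### 3.1 Inverse Problems

Let $\mathbb K\in\{\mathbb R,\mathbb C\}$, and let $A\in\mathbb K^{m\times N}$ satisfy $AA^*=I$. We fix one of the problems

$$\operatorname*{arg\,min}_{x\in\mathbb K^N}\|x\|_1\quad\text{subject to}\quad\|Ax-y\|_2\le\varepsilon,\tag{bp}$$

$$\operatorname*{arg\,min}_{x\in\mathbb K^N}\ \lambda\|x\|_1+\|Ax-y\|_2^2,\tag{la}$$

with an arbitrary parameter $\varepsilon>0$ or $\lambda>0$. Its solution set is denoted by $\Xi(A,y)$. Products of vectors are taken entrywise, and distances between signals refer to $\|\cdot\|_1$.

For $0\ne p\in\operatorname{ran}A^*$, set

$$\Gamma_p(x)=\|x\|_1-\Re\langle p,x\rangle,\qquad \kappa(p)=\begin{cases}\varepsilon/\|p\|_2&\text{for (bp)},\\ \lambda/2&\text{for (la)}.\end{cases}$$

If $\|p\|_\infty\le1$, then $\Gamma_p(x)\ge0$, with equality exactly when $x=p|x|$. For any $\kappa>0$ and $y=A(\hat x+\kappa p)$, expanding the square gives

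$$\|x\|_1+\frac{\|Ax-y\|_2^2}{2\kappa}=\Gamma_p(x)+\frac{\|A(x-\hat x)\|_2^2}{2\kappa}+\text{const}.\tag{3.1}$$

We collect some standard facts.

**Lemma 3.1.**

1. The map $\Xi$ has nonempty values and a closed graph, and it is locally bounded. The quantities $Ax$ and $\|x\|_1$ are the same for all $x\in\Xi(A,y)$ and are continuous in $(A,y)$.
2. Some minimizer has at most $m$ nonzero entries if $\mathbb K=\mathbb R$, and at most $2m$ if $\mathbb K=\mathbb C$.
3. Let $p\in\operatorname{ran}A^*$, $\|p\|_\infty=1$, $\Gamma_p(\hat x)=0$ and $y=A(\hat x+\kappa(p)p)$. Then
$$\Xi(A,y)=\{x:\Gamma_p(x)=0,\ Ax=A\hat x\},$$
and this is the set of minimizers of (3.1) for $\kappa=\kappa(p)$. Every nonzero minimizer $\hat x$ arises in this way, with $\kappa(p)=\|A^*(y-A\hat x)\|_\infty$.

*Proof.* (1) Minimizers exist by coercivity and have norm at most $\|A^*y\|_1$. Given $x$, the vector $x+A'^*\big((Ax-y)-(A'x-y')\big)$ has the same residual for $(A',y')$ as $x$ has for $(A,y)$. It tends to $x$ as $(A',y')\to(A,y)$. Comparing with these vectors shows that limits of minimizers are minimizers.

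For (la), strict convexity makes $Ax$ unique. For (bp), two minimizers with different images would have a strictly feasible midpoint, which could be shrunk. Uniqueness of the norm follows, and the closed graph gives continuity.

(2) Suppose that the columns on the support of a minimizer $x$, multiplied by $x_j/|x_j|$, are dependent over $\mathbb R$. Change the moduli along a dependency. The norm changes affinely, so by minimality it stays constant. Continue until an entry vanishes, and repeat.

(3) The displayed set minimizes the right side of (3.1), which settles (la). For (bp), its elements have residual norm $\varepsilon$. Any feasible $x$ with $\|x\|_1\le\|\hat x\|_1$ therefore also minimizes (3.1) and belongs to the set. The converse is the Karush–Kuhn–Tucker condition, which applies to (bp) because $A^*y$ is strictly feasible. ∎

### 3.2 Problem Setting

Fix $\rho>0$. Let $X^{\mathbb K}$ be the set of inputs $(A,y)$ with $AA^*=I$ whose minimizers have norm at most $\rho$. For a fixed operator $A$, let $X_A$ be the corresponding set of measurements $y\in\mathbb C^m$. These sets are semialgebraic. They are compact by Lemma 3.1, since the optimal residual has norm at most $\varepsilon$ or $\lambda\sqrt N/2$.

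**Definition 3.2.** Let $X$ be one of these sets. A map $\Phi$ is *$\theta$-accurate* on $X$ if $\operatorname{dist}(\Phi(\iota),\Xi(\iota))\le\theta\rho$ for all $\iota\in X$. We write $k_\theta(X)$ for the least $k$ such that some network with $k$ comparisons is $\theta$-accurate.

As in [3], the network may approximate any one of the minimizers. The zero map is $1$-accurate, so we always take $0<\theta<1$.

**Definition 3.3.** A compact set $K$ is *forced* at $\iota_0\in X$ if there are inputs $\iota_t\in X$ such that, as $t\downarrow0$,

$$\iota_t\to\iota_0\qquad\text{and}\qquad\max_{x\in\Xi(\iota_t)}\operatorname{dist}(x,K)\to0.$$

A vector $w$ is forced if $\{w\}$ is.

**Lemma 3.4.** For each $\iota_0\in X$ there are $2^{k_\theta(X)}$ vectors such that every set forced at $\iota_0$ has distance at most $\theta\rho$ from one of them.

*Proof.* Take the vectors $\Phi_i(\iota_0)$ from (2.1). For each forced set, one index $i$ satisfies $\Phi(\iota_t)=\Phi_i(\iota_t)$ along a sequence $t\downarrow0$. Now use the continuity of $\Phi_i$. ∎

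## 4 Cost of the Reconstruction Map

Up to and including Theorem 4.9, we assume $N\ge16m$ and write

$$L=\log_2(N/m).$$

Constants in $O_\theta(\cdot)$ depend only on $\theta$. An *adjacent pair* is a set $\{j,j+1\}$ of indices modulo $N$. We first give the two counting statements used in both the real and the complex case.

**Lemma 4.1.** Let $m\le d\le2m$. Suppose that every input in $X$ has a minimizer supported on a union of $d$ adjacent pairs. Then

$$k_\theta(X)\le(1-\theta)dL+O_\theta(m\log L+L).$$

The bound is attained by a network whose continuous activations are ReLU and squaring.

*Proof.* Put $\delta=\theta/L$ and $s=\lceil(1-\theta+\delta)d\rceil\le d$. Assign each index in the support to one of the pairs, and keep the $s$ heaviest pairs. This changes the minimizer by at most $(\theta-\delta)\rho$.

On any $s$ pairs, the ball of radius $\rho$ has a $\delta\rho$-net with at most $(3/\delta)^{4s}$ points. The union $Z$ of these nets comes within $\theta\rho$ of every solution set, and

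$$\log_2|Z|\le s\log_2\frac{eN}{s}+4s\log_2\frac3\delta\le(1-\theta)dL+O_\theta(m\log L+L).$$

List $Z$ as $z_1,\dots,z_{2^k}$, allowing repetitions, with $k=\lceil\log_2|Z|\rceil$. The increasing sets

$$E_i=\{\iota\in X:\operatorname{dist}(z_l,\Xi(\iota))\le\theta\rho\text{ for some }l\le i\}$$

are closed and semialgebraic, and the last one is $X$. Write $E_i=\{g_i\le0\}$ as in Section 2.2. Binary search finds the least $i$ with $g_i(\iota)\le0$ using $k$ comparators, and we output $z_i$. Each next test function, and finally the output, is selected by multiplying with polynomials in the preceding bits. ∎

Let $J_1,\dots,J_d$ be disjoint index sets of size $M$. For a *transversal* $T=(j_1,\dots,j_d)\in\prod_lJ_l$, put $\mu_T=\frac\rho d\sum_le_{j_l}$.

**Lemma 4.2.** For every $z\in\mathbb C^N$ and $\theta'\ge0$, the fraction of transversals with $\|z-\mu_T\|_1\le\theta'\rho$ is at most $3^dM^{-(1-\theta')d}$.

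*Proof.* We may assume that $\theta'<1$ and that such a transversal exists. Set $\zeta_j=\min\{1,d|z_j|/\rho\}$. Every such $T$ satisfies

$$\sum_{j\in T}\zeta_j-\sum_{j\notin T}\zeta_j\ge(1-\theta')d.$$

In particular, $\sum_j\zeta_j\le2d$. Choose $T$ uniformly at random. Since $M^\zeta\le1+M\zeta$ on $[0,1]$, the inequality of arithmetic and geometric means gives

$$\mathbb E\,M^{\sum_{j\in T}\zeta_j}\le\prod_{l=1}^d\Big(1+\sum_{j\in J_l}\zeta_j\Big)\le3^d.$$

Markov's inequality finishes the proof. ∎

### 4.1 Real Case

We begin with the setting of the real solvability results in [3], where the operator is an input.

**Theorem 4.3.** For $N\ge16m$,

$$k_\theta(X^{\mathbb R})=(1-\theta)mL+O_\theta(m\log L+L).$$

*Proof.* The upper bound follows from Lemmas 3.1(2) and 4.1.

For the lower bound, take $d=m$ blocks of size $M=\lfloor N/m\rfloor$. Given a transversal $T$, let $p_t$ equal $1$ on $T$, $1-t$ on the rest of the blocks, and $0$ elsewhere. Let the $l$-th row of $A_t$ be the normalized restriction of $p_t$ to $J_l$. Then $A_tA_t^*=I$ and $p_t\in\operatorname{ran}A_t^*$.

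For $0<t<1$, Lemma 3.1(3) shows that $\mu_T$ is the unique minimizer for $y_t=A_t(\mu_T+\kappa(p_t)p_t)$. The limit of $(A_t,y_t)$ as $t\downarrow0$ does not depend on $T$. Hence all $\mu_T$ are forced at one input, and Lemmas 3.4 and 4.2 give

$$k_\theta(X^{\mathbb R})\ge(1-\theta)m\log_2M-m\log_23.\qquad∎$$

**Remark 4.4.** For a fixed real operator and real data, no comparison is needed; compare [13]. By Lemma 3.1(1), the solution set is defined by linear inequalities with a fixed matrix and a continuous right-hand side. Hoffman's error bound [11] makes it continuous in the Hausdorff metric. Its element of least Euclidean norm is then a continuous selection, which ReLU networks approximate uniformly on compact sets [12]. The same holds for the $\|\cdot\|_*$ problems of [3], which are real problems of twice the dimension.

### 4.2 Complex Case

If the operator is an input, the leading term doubles.

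**Theorem 4.5.** For $N\ge16m$,

$$k_\theta(X^{\mathbb C})=2(1-\theta)mL+O_\theta(m\log L+L).$$

*Proof.* The upper bound is Lemma 4.1 with $d=2m$. For the lower bound, take $d=2m-1$ blocks of size $\lfloor N/d\rfloor$ and define $p_t$ as before. Let $c_1,\dots,c_d$ be the vectors $e_1$, $e_1+e_k$ and $e_1+ie_k$, where $2\le k\le m$. They span $\mathbb C^m$ and are independent over $\mathbb R$.

Let $W_t$ have column $(p_t)_jc_l$ for $j\in J_l$ and zero columns elsewhere. Set $A_t=(W_tW_t^*)^{-1/2}W_t$. The first row of $W_t$ is $p_t$, so $p_t\in\operatorname{ran}A_t^*$. The condition $\Gamma_{p_t}(x)=0$ makes $x$ real and supported on $T$. Thus $\mu_T$ is again the unique minimizer, and the preceding proof applies. ∎

We now fix the operator. Let $m=2n+1\ge3$ and $\tau_j=2\pi j/N$, and consider the low-pass operator

$$A=N^{-1/2}\big(e^{-ik\tau_j}\big)_{|k|\le n,\ j\in\mathbb Z_N}.\tag{4.1}$$

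The space $\operatorname{ran}A^*$ consists of the trigonometric polynomials of degree at most $n$, restricted to the grid. The first lemma improves the general support bound $2m$.

**Lemma 4.6.** For the operator (4.1), every measurement has a minimizer supported on $m$ adjacent pairs.

*Proof.* Let $x\ne0$ be a minimizer, and write $x=p|x|$ as in Lemma 3.1(3). Consider all $w\ge0$ whose Fourier coefficients agree with those of $|x|$ up to degree $2n$. For these, $A(pw)=Ax$ and $\|pw\|_1\le\|x\|_1$, so $pw$ is a minimizer.

Choose such a $w$ that maximizes $\sum_jw_j\cos(m\tau_j)$. Linear programming duality gives a real trigonometric polynomial $g$ of degree at most $2n$ such that $F(\tau)=g(\tau)-\cos(m\tau)$ is nonnegative on the grid and vanishes on $\operatorname{supp}w$.

The polynomial $F$ has at most $2m<N$ zeros, counted with multiplicity. A maximal run of $s$ consecutive grid zeros lies between grid points where $F>0$. The arc between them contains an even number of zeros, hence at least $2\lceil s/2\rceil$. Thus $m$ adjacent pairs cover all runs. ∎

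The next lemma is the source of the lower bound. Complex perturbations of the measurements can single out zero sets of polynomials of degree $2n$, although only frequencies up to $n$ are measured.

**Lemma 4.7.** Let $F$ be a real trigonometric polynomial of degree exactly $2n$ that is nonnegative on the grid. Let $w\ge0$ be supported on its zeros, with $\|w\|_1\le\rho$. Then $w$ is forced at $A(w+\kappa(\mathbf 1)\mathbf 1)\in X_A$.

*Proof.* Regard $F$ as a Laurent polynomial in $z=e^{i\tau}$. The polynomial $z^{2n}(1-tF(z))$ has degree $4n$ and a nonzero constant term. As $t\downarrow0$, exactly $2n$ of its roots, say $\alpha_1,\dots,\alpha_{2n}$, tend to zero. The other roots are $1/\bar\alpha_l$, since $F$ is real on the circle. The $\alpha_l$ are distinct for small $t$, because a multiple root would be one of the finitely many nonzero critical points of $F$.

On the circle we therefore have $1-tF=c_t^2\prod_l|z-\alpha_l|^2$, with $c_t\to1$. Define

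$$P=c_t\prod_{l\le n}(z-\alpha_l)\prod_{l>n}(1-\bar\alpha_lz),\qquad \tilde P=c_t\prod_{l\le n}(1-\bar\alpha_lz)\prod_{l>n}(z-\alpha_l).$$

These polynomials are coprime and have degree $2n$. The function $p_t=z^{-n}P$ lies in $\operatorname{ran}A^*$, and on the circle

$$|p_t|^2=1-tF,\qquad \bar p_t=z^{-n}\tilde P,\qquad p_t\to1.$$

We may assume $w\neq0$. Put $y_t=A(p_tw+\kappa(p_t)p_t)$. By Lemma 3.1(3), $p_tw$ is a minimizer for $y_t$, so $y_t\in X_A$. Every other minimizer has the form $p_t(w+h)$, where $h$ is real, supported on the zeros of $F$, and satisfies $A(p_th)=0$. Conjugation gives $A(\bar p_th)=0$ as well.

Let $\mathcal P_s$ denote the polynomials of degree at most $s$. The two equations say that

$$\sum_jh_j\,e^{-2in\tau_j}R(e^{i\tau_j})=0\qquad\text{for all }R\in P\,\mathcal P_{2n}+\tilde P\,\mathcal P_{2n}.$$

By coprimality, this space has dimension $2(2n+1)-1$ and thus equals $\mathcal P_{4n}$. Since $F$ has at most $4n$ zeros, interpolation gives $h=0$. Hence $p_tw$ is the unique minimizer, and letting $t\downarrow0$ proves the claim. ∎

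It remains to find many such vectors with exactly the same measurements. We do this by comparing volumes.

Put $d=2n$ and $M=\lfloor N/(2d)\rfloor-1$, so that $L-2\le\log_2M\le L$. Each of the $d$ arcs $[2\pi l/d,\ 2\pi l/d+\pi/d)$ contains at least $M+1$ grid points. Let $J_l$ index the first $M$ of them. Given a transversal $T$, add the index $j_0=j_1+1$, which still belongs to the first arc. For $0<\delta<1$, let $Q_T$ be the box of vectors supported on $\{j_0,\dots,j_d\}$ with entries there in $[(1-\delta)\rho/m,\ \rho/m]$.

**Lemma 4.8.** There are an absolute constant $c>0$ and a vector $b$ such that $b\in AQ_T$ for at least a fraction $(m/N)(c\delta)^m$ of the transversals.

*Proof.* The map $W=\sqrt N A$ sends real vectors into the $m$-dimensional Euclidean space $E=\{v:v_{-k}=\bar v_k\}$. Its Gram matrix is real. On the coordinates $j_0,\dots,j_d$, its volume factor is therefore the Vandermonde modulus

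$$D_T=\prod_{0\le l<l'\le d}\big|e^{i\tau_{j_l}}-e^{i\tau_{j_{l'}}}\big|.$$

We first estimate the factors that do not involve $j_0$. For $1\le h<d$, put $h'=\min\{h,d-h\}$. The $d$ angles from node $l$ to node $l+h$, taken cyclically, have mean $2\pi h/d$ and differ from it by less than $\pi/d$. On this range, $f(\alpha)=\ln(2\sin(\alpha/2))$ satisfies $|f''|\le d^2/(4(2h'-1)^2)$. By Taylor's formula, the sum of $f$ over these angles is at least

$$d\,f(2\pi h/d)-\frac{\pi^2d}{8(2h'-1)^2}.$$

Summing over $h$ counts every pair twice. Since $\prod_h2\sin(\pi h/d)=d$, these factors have product at least $d^{d/2}e^{-2d}$.

The node $j_0$ has distance at least $4/N$ from $j_1$ and at least $\sin(\pi h/d)$ from $j_{1+h}$. It contributes at least $(4/N)\,d\,2^{1-d}$. Hence $D_T\ge(m/N)(c_1\sqrt m)^m$ for an absolute $c_1>0$, and

$$\operatorname{vol}(WQ_T)\ge\frac mN\Big(\frac{c_1\delta\rho}{\sqrt m}\Big)^m.$$

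The large sieve inequality [14] states that, for angles $\omega_l$ separated by at least $2\pi\Delta$ on the circle,

$$\sum_{|k|\le n}\Big|\sum_la_le^{-ik\omega_l}\Big|^2\le(m+\Delta^{-1})\sum_l|a_l|^2.$$

We apply it to $j_1,\dots,j_d$ with $\Delta=1/(2d)$ and treat $j_0$ separately. This gives $\|Ww\|_2\le(\sqrt3+1)\rho<3\rho$ for $w\in Q_T$. All sets $WQ_T$ thus lie in one ball of $E$ with volume at most $(3\rho)^m(2\pi e/m)^{m/2}$. Averaging their indicator functions over this ball proves the claim. ∎

We obtain our main result.

**Theorem 4.9.** Let $m\ge3$ be odd, let $N\ge16m$, and let $A$ be the fixed low-pass operator (4.1). For complex basis pursuit and complex lasso, with any positive parameter,

$$k_\theta(X_A)=(1-\theta)mL+O_\theta(m\log L+L).$$

*Proof.* The upper bound follows from Lemmas 4.1 and 4.6.

For the lower bound, take $b$ from Lemma 4.8 with $\delta=1/L$. Whenever $b\in AQ_T$, choose $w_T\in Q_T$ with $Aw_T=b$. The polynomial

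$$F(\tau)=\Big(\cos\frac\pi N-\cos\big(\tau-\tau_{j_1}-\tfrac\pi N\big)\Big)\prod_{l=2}^{d}\big(1-\cos(\tau-\tau_{j_l})\big)$$

has degree exactly $2n$, is nonnegative on the grid, and vanishes on $\operatorname{supp}w_T$. By Lemma 4.7, all these $w_T$ are forced at the single measurement $b+\kappa(\mathbf 1)A\mathbf 1$.

We have $\|w_T-\mu_T\|_1\le(\delta+2/m)\rho$. Lemmas 3.4 and 4.2 now yield

$$2^{k_\theta(X_A)}\,3^d\,M^{-(1-\theta-\delta-2/m)d}\ \ge\ \frac mN(c\delta)^m.$$

Take logarithms and use $d=m-1$, $\delta=1/L$ and $\log_2M=L+O(1)$. ∎

Finally, we ask whether comparisons and piecewise affine operations can suffice. Let $G$ be a finite abelian group, and let $\Lambda$ be a proper subset of its dual group. The *Cartesian operator* $A_{r,\Lambda}$ consists of the rows of the unitary Fourier transform on $\mathbb Z_r\times G$ indexed by $\mathbb Z_r\times\Lambda$. In MRI, $r$ is the readout length and $\Lambda$ is the set of acquired lines. The proof of the following theorem is given in Appendix A.

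**Theorem 4.10.** Let $0\in\Lambda=-\Lambda$, $r\ge1$ and $A=A_{r,\Lambda}$. If $\Lambda$ is a subgroup, then for every $\theta>0$ some ReLU network is $\theta$-accurate on $X_A$. Otherwise, for every $0<\theta<1$:

1. $k_\theta(X_A)\ge(1-\theta)^2r/2$.
2. Every $\theta$-accurate network, with completely arbitrary activations, has at least $(1-\theta)r/2$ neurons whose activation is not piecewise affine.

**Remark 4.11.** Part 2 allows reciprocals, roots and even nonmeasurable activations. For $\Lambda=\{-1,0,1\}\subset\mathbb Z_4$ it gives the bound $(1-\theta)m/6$, which has the optimal order in $m$. Indeed, $2m$ neurons can place digit encodings of the input coordinates at disjoint positions, so that their sum determines $y$. One more neuron can map this sum to the index of a suitable point in a finite net. Piecewise affine neurons then output that point.

**Remark 4.12.** The authors of [3] ask how their $\|\cdot\|_*$ problems relate to the original ones. By Remark 4.4, the modified problems have a continuous selection for each fixed operator. In the non-subgroup case of Theorem 4.10, this selection is not $\theta$-accurate for the original problem for any $\theta<1$.

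## 5 Discussion

The results of [3] suggest that exact real arithmetic can support reliable reconstruction. Our bounds limit how simple the corresponding hardware can be. Real weights and continuous analog operations do not suffice, however the weights are found. For the low-pass operator, the comparators must supply asymptotically as many bits as a table lookup of the answer. For the non-subgroup patterns of Theorem 4.10, any number of comparators and ReLU neurons is insufficient without further nonlinear operations.

These are worst-case statements about approximating minimizers in the $\ell_1$ norm. The hard inputs lie near measurements with many minimizers, so the bounds do not conflict with stable recovery guarantees for sufficiently sparse signals. Our upper bounds count comparisons and do not control network size. The lower bounds on comparisons exclude division, whereas Theorem 4.10(2) allows it.

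By Theorems 4.5 and 4.9, the hardest fixed complex operator with orthonormal rows needs asymptotically between one and two times $(1-\theta)m\log_2(N/m)$ comparisons, for odd $m$. We leave this factor open.

## A Proof of Theorem 4.10

Let $V\subset\mathbb R^G$ be the space of real functions with spectrum in $\Lambda$. Let the rows of the real matrix $B$ form an orthonormal basis of $V$. Then $\mathbf 1\in V$, and all columns of $B$ have the same norm. Since $\Lambda$ is symmetric, $A$ and $I_r\otimes B$ have the same row space. After a unitary change of the measurements, which affects neither neuron count, we may assume $A=I_r\otimes B$.

If $\Lambda$ is a subgroup, the distinct columns of $A$ form an invertible matrix. Merging coefficients of equal columns does not increase the $\ell_1$ norm. Lemma 3.1(1) therefore gives a continuous selection, and [12] gives the required ReLU network.

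From now on, $\Lambda$ is not a subgroup. Then $V$ is not closed under products, and by polarization it is not closed under squaring. For $C\subset G$, write

$$K(C,b)=\{w\ge0:\operatorname{supp}w\subset C,\ Bw=b\},\qquad \operatorname{cone}(C)=\{b:K(C,b)\ne\emptyset\}.$$

All elements of $K(C,b)$ have norm $\langle B\mathbf 1,b\rangle$, which we call the *mass* of $b$. A *contact set* of $q\in V$ is a set $\{j:g_j=q_j^2\}$, where $g\in V$ and $g\ge q^2$. By linear programming duality, every maximizer of $\langle q^2,\cdot\rangle$ on $K(G,b)$ is supported on a contact set of $q$.

We first show that an imaginary perturbation selects a prescribed contact set.

**Lemma A.1.** Let $C$ be a contact set, $b\in\operatorname{int}\operatorname{cone}(C)$ and $\kappa>0$. There is a real vector $\eta$ with the following property. If $\kappa_t\to\kappa$ as $t\downarrow0$ and $y_t=b+\kappa B\mathbf 1+it\eta$, then the minimizers of

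$$\|x\|_1+\|Bx-y_t\|_2^2/(2\kappa_t)$$

are bounded and accumulate only in $K(C,b)$.

*Proof.* Let $q,g$ define $C$. Since $b$ is an interior point, some $w\in K(C,b)$ is positive on all of $C$, and the columns indexed by $C$ span the measurement space. Put

$$\eta=B(wq+\kappa q),\qquad p_t=\mathbf 1+itq-t^2g/2.$$

Then $1-|p_t|=t^2(g-q^2)/2+O(t^4)$ and $\arg p_t=tq+O(t^3)$.

Using a real right inverse of $B$ with range in $\mathbb R^C$, we can write $y_t=B(\hat x_t+\kappa_tp_t)$. Here $\hat x_t$ is supported on $C$ and satisfies

$$\Re\hat x_t=w+o(1),\qquad \Im\hat x_t=t\,(wq+o(1)).$$

On $C$, the arguments of $\hat x_t$ and $p_t$ differ by $o(t)$. Hence $\Gamma_{p_t}(\hat x_t)=o(t^2)$. By (3.1), every minimizer $x$ satisfies

$$\Gamma_{p_t}(x)+\|B(x-\hat x_t)\|_2^2/(2\kappa_t)\le o(t^2).$$

The minimizers have norm at most $\|B^*y_t\|_1$, so

$$\Gamma_{p_t}(x)\ge\frac{t^2}2\sum_j(g_j-q_j^2)|x_j|-O(t^4).$$

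It follows that $x_j\to0$ outside $C$, that $Bx\to b$, and that $\Gamma_{p_t}(x)\to0$. Every accumulation point thus satisfies $\Gamma_{\mathbf 1}(x)=0$ and lies in $K(C,b)$. ∎

Next, we find two contact sets that select almost disjointly supported vectors.

**Lemma A.2.** For every $0<\delta<1$ there are contact sets $C_+,C_-$ and an open ball $O\subset\operatorname{cone}(C_+)\cap\operatorname{cone}(C_-)$ such that each $b\in O$ has mass in $(0,1)$ and

$$\operatorname{dist}\big(K(C_+,b),K(C_-,b)\big)\ge2(1-\delta).$$

*Proof.* For $C\subset G$, the set $Z_C=\{q\in V:q^2|_C\in V|_C\}$ is algebraic. Choose $q\in V$ outside all those $Z_C$ that differ from $V$. Choose a strictly positive $w^0$ such that $b=Bw^0$ lies in no proper subspace spanned by columns of $B$.

Let $w$ maximize $\langle q^2,\cdot\rangle$ on $K(G,b)$, and let $C_+\supset\operatorname{supp}w$ be a contact set of $q$. Since $q\in Z_{C_+}$, we have $Z_{C_+}=V$.

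We claim that $w$ fails to maximize $\langle f^2,\cdot\rangle$ for some $f\in V$. Take an orthonormal basis $(f_k)$ of $V$ with $f_1^2\notin V$. The function $\sum_kf_k^2$ is constant, so $\sum_k\langle f_k^2,\cdot\rangle$ is constant on $K(G,b)$. If $w$ maximized each summand, each would be constant there. But $K(G,b)$ contains a neighborhood of $w^0$ in $w^0+V^\perp$, so this would imply $f_1^2\in V$.

Fix such an $f$, a maximizer $w'$ for it, and a contact set $C_-\supset\operatorname{supp}w'$ of $f$. There are $g_\pm\in V$ with $g_\pm=f^2$ on $C_\pm$; for $C_+$ we use $Z_{C_+}=V$. The linear functional $\omega(Bz)=\langle g_--g_+,z\rangle$ is well defined and satisfies

$$\omega(b)=\langle f^2,w'-w\rangle>0,\qquad \omega(Be_j)=0\quad\text{for }j\in C_+\cap C_-.$$

Put $Q=\operatorname{cone}(C_+)\cap\operatorname{cone}(C_-)$. By Carathéodory's theorem and the choice of $b$, we have $b\in\operatorname{int}Q$. Let $b_0$ have least mass in $Q\cap\{\omega=1\}$. It exists because the mass has compact sublevel sets on $Q$.

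Suppose that an element of $K(C_+,b_0)$ and an element of $K(C_-,b_0)$ were both positive at some $j$. For small $s>0$, the point $b_0-sBe_j$ would then lie in $Q\cap\{\omega=1\}$ and have smaller mass. Their supports are therefore disjoint.

Rescale $b_0$ to have mass $1-\delta/2$. The two sets now have distance $2-\delta$. By compactness, their distance is lower semicontinuous as a function of $b\in Q$. Any sufficiently small ball in $\operatorname{int}Q$ close to $b_0$ has the required properties. ∎

*Proof of Theorem 4.10.* Fix $0<\delta<1-\theta$, and scale the ball $O$ by $\rho/r$. Put $\gamma=(1-\delta)\rho/r$, so that the sets $K(C_\pm,b)$ have distance at least $2\gamma$ for $b\in O$. Let $\kappa=\kappa(\mathbf 1_N)$, and let $\eta_\pm(b)$ be the vectors from Lemma A.1. Consider

$$\Sigma=\big\{e^{i\varphi}(b_l+\kappa B\mathbf 1)_{l=1}^r:\ \varphi\in\mathbb R,\ b_1,\dots,b_r\in O\big\}.$$

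By Lemma 3.1(3), the minimizers for $y\in\Sigma$ have norm in $(0,\rho)$. For any direction $v$ and small $t$, we therefore have $y+tv\in X_A$. By Lemma 3.1, the minimizers for $y+tv$ minimize the left side of (3.1) with a parameter $\kappa_t\to\kappa$. That functional splits over the $r$ blocks. Lemma A.1 and invariance under a common phase give the following statement.

**(∗)** If block $l$ of $v$ equals $ie^{i\varphi}\eta_\pm(b_l)$, then block $l$ of the minimizers for $y+tv$ accumulates only in $e^{i\varphi}K(C_\pm,b_l)$ as $t\downarrow0$.

*Part 1.* Take $\varphi=0$ and $b_1=\dots=b_r=b$. By (∗), all $2^r$ sets $K_\sigma=\prod_lK(C_{\sigma_l},b)$, with $\sigma\in\{\pm1\}^r$, are forced at one measurement. The function

$$\psi=\max\{-\gamma,\ \gamma-\operatorname{dist}(\cdot,K(C_+,b))\}$$

is $1$-Lipschitz, takes values in $[-\gamma,\gamma]$, and equals $\pm\gamma$ on $K(C_\pm,b)$. If $z=(z^1,\dots,z^r)$ has distance at most $\theta\rho$ from $K_\sigma$, then

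$$\sum_l\sigma_l\psi(z^l)\ge(1-\delta-\theta)\rho.$$

For fixed $z$, Hoeffding's inequality bounds the fraction of such $\sigma$ by $\exp(-(1-\delta-\theta)^2r/2)$. Apply Lemma 3.4 and let $\delta\downarrow0$.

*Part 2.* Let $\Phi$ be $\theta$-accurate. Call a neuron *special* if its activation is not piecewise affine, and let $\nu$ be the number of special neurons.

No real affine hyperplane contains $\Sigma$. Otherwise, varying $\varphi$ would give a nonzero complex linear form that vanishes on an open subset of $\mathbb R^m$. Since $\Sigma$ is an analytic image of a connected open set, each hyperplane has a null preimage. Hence finitely many hyperplanes cannot cover $\Sigma$.

The *state* of a piecewise affine neuron is the breakpoint, or the open interval between breakpoints, that contains its argument. There are finitely many joint states. One of them is therefore taken on a subset $\Sigma_0\subset\Sigma$ that lies in no hyperplane.

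Fix this joint state, and regard the outputs $s\in\mathbb R^\nu$ of the special neurons as variables. The argument of every neuron becomes an affine function of $(y,s)$. For each neuron at a breakpoint, subtract that breakpoint from its argument, and let $H$ be the span of the resulting functions. They vanish at $(y,s(y))$ for all $y\in\Sigma_0$. An element of $H$ that does not involve $s$ thus vanishes on $\Sigma_0$ and is zero. Consequently, $\dim H\le\nu$.

Let $D\subset\mathbb R^{2m}$ be the common kernel of the $y$-linear parts of the elements of $H$ and of the arguments of the special neurons. Its codimension is at most $2\nu$.

Fix $y\in\Sigma_0$ and $v\in D$. For small $t$, induction along the network shows that passing from $y$ to $y+tv$ changes no state and no special output. Indeed, the arguments of special neurons and of neurons at breakpoints stay fixed, and all other arguments stay in their open intervals. Hence $\Phi(y+tv)\to\Phi(y)$ as $t\to0$.

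After deleting at most $2\nu$ real coordinates, $D$ projects onto all remaining coordinates. We can therefore prescribe $v\in D$ freely in at least $r-2\nu$ blocks. Choose $v_\pm\in D$ equal to $ie^{i\varphi}\eta_\pm(b_l)$ in these blocks. By (∗), limits of minimizers along the two directions have distance at least $2\gamma(r-2\nu)$. Accuracy and $\Phi(y+tv_\pm)\to\Phi(y)$ give one such limit for each direction within $\theta\rho$ of $\Phi(y)$. Thus

$$2\theta\rho\ge2(1-\delta)\rho\,(1-2\nu/r).$$

Letting $\delta\downarrow0$ yields $\nu\ge(1-\theta)r/2$. ∎
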